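\documentclass{llncs}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\e}{\epsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\VCtr}{\mathrm{VC}_{\mathrm{tr}}}
\newcommand{\modd}{\,\mathrm{mod}\,}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\sd}{\bigtriangleup}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathscr C}
\newcommand{\HH}{\mathscr H}
\newcommand{\KK}{\mathscr K}

\begin{document}

\title{Cores of finite VC dimension and uniform convergence under non-atomic measures: two problems by Pestov}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cores and uniform convergence under non-atomic measures}
\institute{}
\maketitle

\begin{abstract}
We settle two problems raised in 2010 by V. Pestov in his work on PAC learning under non-atomic measures. A \emph{core} of a concept class $\CC$ is a class of Borel sets of finite VC dimension which contains every member of $\CC$ up to a countable set. Pestov conjectured that every class learnable under non-atomic measures has a core. We show that the conjecture is independent of ZFC. Under Martin's Axiom it is equivalent to the Continuum Hypothesis. It is consistent with $2^{\aleph_0}=\aleph_n$ for every finite $n\geq1$, and false for all larger values of the continuum. If the core has to satisfy the usual measurability condition, the conjecture fails in ZFC, even for approximation to within any fixed error below $1/2$. The second problem is to describe the uniform Glivenko--Cantelli classes with regard to non-atomic measures. Under the usual measurability condition, these are exactly the classes for which a new parameter, the \emph{transversal dimension} $t$, is finite. If the VC dimension modulo countable sets is $d\geq 2$, the worst-case expected deviation on $m$ sample points is $\min\{1,\sqrt{d/m}+t/m\}$, up to absolute constants.
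\end{abstract}

\section{Introduction}

In distribution-free learning, one condition, the finiteness of VC dimension, governs both PAC learnability and uniform convergence of empirical measures \cite{VC,BEHW}. Vidyasagar \cite[Problem 12.8]{vid} asked what replaces it if only non-atomic distributions are allowed. Pestov \cite{P10,P13} answered by means of the \emph{VC dimension modulo countable sets}, $\VC(\CC\modd\omega_1)$. This is the supremum of all $k$ for which there are uncountable sets $A_1,\ldots,A_k$ such that, for each $J\subseteq\{1,\ldots,k\}$, some concept contains the $A_i$ with $i\in J$ and misses the others. Its finiteness is necessary for learnability under non-atomic measures, and under Martin's Axiom (MA) it is also sufficient.

We are concerned with two problems left open in those papers. The first asks whether learning under non-atomic measures reduces to classical VC theory. For example, the class of finite and cofinite sets has infinite VC dimension, but changing each concept on a null set turns it into $\{\emptyset,\Omega\}$. In the setting of \cite{P10} hypotheses are Borel sets, and a Borel set is null for all non-atomic measures just when it is countable. So call a class $\HH$ of Borel sets a \emph{core} of $\CC$ if $\VC(\HH)<\infty$ and for every $C\in\CC$ there is $H\in\HH$ with $C\sd H$ countable.

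\medskip\noindent
\textbf{The core conjecture} \cite[Section 8]{P10}. \emph{Every concept class which is PAC learnable under non-atomic measures has a core.}
\medskip

Pestov states this as an equivalence. The other implication follows, under MA, from his theorem.

The difficulty is that uncountably many countable changes have to be coordinated. The horizontal and vertical lines in the plane are pairwise disjoint modulo countable sets. By a theorem of Sierpi\'nski, they can be made disjoint, by deleting countably many points from each, exactly when the Continuum Hypothesis (CH) holds. A core asks for much less than disjointness, and it turns out that its existence is not determined by the size of the continuum alone. Our main result is the following; as usual, ZFC is assumed consistent.

\begin{theorem}\label{th:main}
The core conjecture is independent of ZFC. More precisely, on every uncountable standard Borel space the following hold.
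\begin{enumerate}
\item Under CH, every class with $\VC(\CC\modd\omega_1)=d<\infty$ has a core of VC dimension $d$.
\item If CH fails, then for each $d\geq1$ some class with $\VC(\CC\modd\omega_1)\leq d$ has no core of VC dimension less than $2d$.
\item Under MA$+\neg$CH, some class with $\VC(\CC\modd\omega_1)=1$ is PAC learnable under non-atomic measures and has no core.
\item The conclusion of (3) also holds whenever $2^{\aleph_0}>\aleph_\omega$.
\item Let $2\leq n<\omega$, and add $\aleph_n$ Cohen reals to a model of CH. In the extension, $2^{\aleph_0}=\aleph_n$, and every class with $\VC(\CC\modd\omega_1)=d<\infty$ has a core. Its VC dimension can be bounded in terms of $n$ and $d$, and for fixed $n$ the bound is $2d+O(\sqrt{d\log d})$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

Thus under MA, the standing hypothesis of \cite{P10}, the conjecture is equivalent to CH. Without MA, the values of the continuum compatible with it are exactly $\aleph_1,\aleph_2,\ldots$. By (2), the factor $2$ in (5) is optimal.

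One can read the word ``core'' more generously. Call a family $\HH$ of universally measurable sets a \emph{weak core} of $\CC$ if $\VC(\HH)<\infty$ and $\inf_{H\in\HH}\mu(C\sd H)=0$ for every $C\in\CC$ and every non-atomic $\mu$. One can also read it more strictly, asking that $\HH$ be image admissible Souslin, so that the classical theorems apply to it. A single explicit example decides both readings.

\begin{theorem}\label{th:K}
There is an image admissible Souslin class $\KK$, consisting of finite unions of line segments, with $\VC(\KK\modd\omega_1)=1$, which under non-atomic measures is uniform Glivenko--Cantelli and PAC learnable by a Borel rule, and which has the following properties.
\begin{enumerate}
\item For every image admissible Souslin class $\HH$ of finite VC dimension,
\[\sup_{C\in\KK}\ \sup_{\mu\text{ non-atomic}}\ \inf_{H\in\HH}\mu(C\sd H)\geq\tfrac12 .\]
\item $\KK$ has a core if and only if $2^{\aleph_0}<\aleph_\omega$. If $2^{\aleph_0}=\aleph_n$, $3\leq n<\omega$, the least VC dimension of a core of $\KK$ is $\lfloor\log_2(n+1)\rfloor$.
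\item If there is a Sierpi\'nski set of cardinality $\aleph_\omega$, then $\KK$ has no weak core.
\end{enumerate}
\end{theorem}

A \emph{Sierpi\'nski set} is an uncountable subset of $[0,1]$ meeting every Lebesgue null set in a countable set. Adding $\aleph_\omega$ random reals produces one of cardinality $\aleph_\omega$ \cite{BJ}. So the conjecture is independent for weak cores too, and is simply false for measurable cores.

The second problem of \cite{P10,P13} is to find a shattering dimension that characterizes the uniform Glivenko--Cantelli property with regard to non-atomic measures. The finite and cofinite sets show that $\VC(\CC\modd\omega_1)$ does not. We keep the uncountable sets of Pestov's definition, but let the shattering concepts depend on a point chosen in each of them. Define the \emph{transversal dimension} $\VCtr(\CC)$ as the supremum of all $k$ for which there are uncountable Borel sets $A_1,\ldots,A_k$ such that every tuple in $A_1\times\cdots\times A_k$ is shattered by $\CC$. Then
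\[\VC(\CC\modd\omega_1)\leq\VCtr(\CC)\leq\VC(\CC).\]
For the finite and cofinite sets, only the first of these numbers is finite. For $\KK$, only the last is infinite. Write $\mu_m$ for the empirical measure of $m$ independent points with law $\mu$, and put
\[\Delta_m(\CC)=\sup_{C\in\CC}\abs{\mu_m(C)-\mu(C)},\qquad R_m(\CC)=\sup_{\mu\text{ non-atomic}}\E\,\Delta_m(\CC).\]

\begin{theorem}\label{th:ugc}
Let $\CC$ be image admissible Souslin, $d=\VC(\CC\modd\omega_1)$ and $t=\VCtr(\CC)$. Then $\CC$ is uniform Glivenko--Cantelli with regard to non-atomic measures if and only if $t<\infty$. Moreover, for an absolute constant $K$ and all $m$,
\[R_m(\CC)\leq K\sqrt{\frac{d+1}m}+\frac{10t}m,\]
and if $d\geq2$, then
\[R_m(\CC)\geq\frac1{48}\min\Big\{1,\sqrt{\frac dm}+\frac tm\Big\}.\]
\end{theorem}

This is a theorem of ZFC. As in the classical case, some measurability condition is unavoidable \cite{DD}. By the bounded differences inequality, the sample complexity of uniform convergence is $O\big((d+1+\log\frac1\delta)/\e^2+t/\e\big)$. So $t$ decides whether there is uniform convergence, while $d$ gives the leading term.

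The closest earlier results on the first problem concern liftings. A Borel lifting modulo countable sets would give cores of the least possible dimension. Such a lifting exists under CH, by von Neumann and Stone \cite{vNS}, and part (1) of Theorem \ref{th:main} is essentially a consequence of their theorem. Balcerzak and G\l\k{a}b \cite{BG} proved that no such lifting exists if CH fails, and part (2) strengthens this. The main technical novelty is part (5), where cores have to be built without a lifting. We replace each point by $n$ ultrafilters instead of one, and arrange that the choice among them is governed by a class of finite VC dimension. Cohen reals were used for liftings modulo Lebesgue null sets, with $2^{\aleph_0}=\aleph_2$, in \cite{CFZ}.

The threshold $\aleph_\omega$ comes from Kuratowski's characterization of the alephs \cite{kur}. The same combinatorics underlies the undecidability of the ``estimating the maximum'' problem \cite{EMX} and the study of cofinal families of finite VC dimension \cite{BBKS,BKP}. For other recent work on set theory and PAC learning, see \cite{BMM,CFR}. As for the second problem, the Glivenko--Cantelli property was characterized for a single measure by Talagrand \cite{tal}, and for all measures, without a uniform rate, by van Handel \cite{vH} in the separable case.

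After fixing the setting, we relate cores to ultrafilters and deal with CH. We then give the two counterexamples, construct cores in the Cohen models, and study the transversal dimension. The three theorems are assembled at the end.

\section{The setting}

The domain $\Omega$ is an uncountable standard Borel space. All such spaces are isomorphic, so in each argument we use whichever is convenient. A \emph{concept class} is a non-empty family of Borel subsets of $\Omega$. Measures are Borel probability measures, identified with their completions. We write $[N]=\{1,\ldots,N\}$. A tuple $(x_1,\ldots,x_k)$ is \emph{shattered} by $\CC$ if every $J\subseteq[k]$ has the form $\{i\colon x_i\in C\}$, $C\in\CC$. By Sauer's lemma, a class of VC dimension $\leq d$ has at most
\[\Phi_d(N)=\sum_{i\leq d}\binom Ni\leq(N+1)^d\]
traces on $N$ points. Also, $\Phi_d(N)\leq(eN/d)^d$ for $N\geq d\geq1$.

A \emph{learning rule} $\mathcal L$ maps finite labelled samples to $\CC$, in such a way that the error $\mu(\mathcal L(\sigma,C\cap\sigma)\sd C)$ is a $\mu^{\otimes m}$-measurable function of $\sigma\in\Omega^m$ for all $C\in\CC$ and all non-atomic $\mu$. It is \emph{PAC under non-atomic measures} if the error tends to zero in probability, uniformly in $C$ and $\mu$. The class is \emph{uniform Glivenko--Cantelli} with regard to non-atomic measures if $\Delta_m(\CC)\to0$ in probability, uniformly in $\mu$, that is, if $R_m(\CC)\to0$.

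A class is \emph{image admissible Souslin} \cite{dudley} if it is the family of sections $C_p$, $p\in P$, of a Borel subset of $P\times\Omega$, with $P$ a Polish space. For such classes, all events below that involve the existence of a concept are analytic, hence measurable. We use the Jankov--von Neumann theorem in the following form: a Borel subset of a product admits a Borel selector defined on almost all of its projection, with regard to any given measure \cite{kechris}.

Call an ultrafilter on $\Omega$ \emph{diffuse} if it contains no countable set. A set $C$ is regarded as a binary function on ultrafilters, equal to $1$ at $\xi$ when $C\in\xi$. We need three results of \cite{P10}, all proved there in ZFC. Let $d=\VC(\CC\modd\omega_1)$.
\begin{description}
\item[(P1)] The sets $A_i$ in the definition of $d$ can be taken Borel, and $d$ equals the VC dimension of $\CC$ on the set of diffuse ultrafilters.
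\item[(P2)] If $\CC$ is PAC learnable under non-atomic measures, then $d<\infty$.
\item[(P3)] Each countable subclass of $\CC$ has VC dimension $\leq d$ outside some countable set.
\end{description}
Notice that a core of $\CC$ has VC dimension at least $d$. Indeed, only finitely many concepts are needed to shatter $A_1,\ldots,A_d$, and each $A_i$ has a point at which none of them is changed.

\section{Cores and ultrafilters}

Say that a family $\mathscr F$ of subsets of $\Omega$ is \emph{free at} $x\in\Omega$ if, for any finitely many $F_1,\ldots,F_r\in\mathscr F$, uncountably many points belong to exactly the same sets $F_j$ as $x$ does. These sets of points, together with the cocountable sets, then generate a proper filter. Extending it, we get a diffuse ultrafilter $\xi$ with
\begin{equation}\label{eq:ultra}
x\in F\iff F\in\xi\qquad\text{for all }F\in\mathscr F .
\end{equation}

\begin{lemma}\label{l:free}
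Let $E_\alpha$, $\alpha<\lambda$, be subsets of $\Omega$. Let $Z_\alpha$ be the union of all countable members of the Boolean algebra generated by $E_\beta$, $\beta\leq\alpha$. Then the sets $Z_\alpha$ increase, $\abs{Z_\alpha}\leq\abs\alpha+\aleph_0$, and for each $x$ the family $\{E_\alpha\colon x\notin Z_\alpha\}$ is free at $x$.
\end{lemma}

\begin{proof}
The first two claims are clear. Given finitely many indices with $x\notin Z_\alpha$, let $\alpha$ be the largest. The atom containing $x$ in the algebra generated by the corresponding sets belongs to the $\alpha$-th algebra and is not contained in $Z_\alpha$. So it is uncountable. \qed
\end{proof}

\begin{proposition}\label{p:ch}
Let $\VC(\CC\modd\omega_1)=d<\infty$. There are sets $H_C\subseteq\Omega$, $C\in\CC$, forming a family of VC dimension $\leq d$, such that $\abs{C\sd H_C}<2^{\aleph_0}$ for all $C$.
\end{proposition}

\begin{proof}
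Enumerate $\CC$ as $E_\alpha$, $\alpha<\lambda$, where $\lambda\leq2^{\aleph_0}$ is a cardinal. For each $x$ choose a diffuse ultrafilter $\xi_x$ satisfying (\ref{eq:ultra}) for the family in Lemma \ref{l:free}. Put $H_C=\{x\colon C\in\xi_x\}$. If $C=E_\alpha$, then $C\sd H_C\subseteq Z_\alpha$. If the sets $H_C$ shatter $(x_1,\ldots,x_k)$, then $\CC$ shatters $(\xi_{x_1},\ldots,\xi_{x_k})$, so $k\leq d$ by (P1). \qed
\end{proof}

Under CH the sets $H_C$ are Borel and form a core. Under MA, sets of cardinality $<2^{\aleph_0}$ are universally null, so the $H_C$ are universally measurable and form a weak core. We show next that, under MA$+\neg$CH, they cannot always be chosen Borel.

\section{Martin's Axiom and a learnable class without a core}

In this section we assume MA$+\neg$CH, although only MA for $\aleph_1$ dense sets is used. The first lemma is due to Wage \cite{wage}, and the thinning of an almost disjoint family for which we use it goes back to Baumgartner \cite{baum}. We include the proof.

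\begin{lemma}[Assuming MA$+\neg$CH]\label{l:wage}
Let $\abs A=\aleph_1$, and let $\mathscr B$ be a family of at most $\aleph_1$ countable subsets of $A$ with pairwise finite intersections. Some uncountable $Y\subseteq A$ has finite intersection with every member of $\mathscr B$.
\end{lemma}

\begin{proof}
Let $A=\omega_1$. A condition is a pair $(u,\mathscr U)$ of finite sets $u\subseteq A$, $\mathscr U\subseteq\mathscr B$. An extension enlarges both, adding no new point of $\bigcup\mathscr U$ to $u$. For $B\in\mathscr B$ and $\alpha<\omega_1$, the requirements $B\in\mathscr U$ and $u\not\subseteq\alpha$ are dense. A filter meeting them all gives $Y$, so it remains to check the countable chain condition.

Suppose $(u_\alpha,\mathscr U_\alpha)$, $\alpha<\omega_1$, is an antichain. We may assume that both coordinates form $\Delta$-systems. Let $u'_\alpha$, $\mathscr U'_\alpha$ be the parts outside the roots. After thinning, all $u'_\beta$ have the same size, and each $u'_\beta$ misses the members of the second root and of every $\mathscr U_\alpha$, $\alpha<\beta$. Incompatibility now implies that $u'_\alpha$ meets a member of $\mathscr U'_\beta$ whenever $\alpha<\beta$.

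Fix a non-principal ultrafilter on $\omega$. For each $\beta\geq\omega$ there are $i_\beta$ and $B_\beta\in\mathscr U'_\beta$ such that $B_\beta$ contains the $i_\beta$-th element of $u'_\alpha$ for a set of $\alpha<\omega$ in the ultrafilter. Take $\beta\neq\gamma$ with $i_\beta=i_\gamma$. Then $B_\beta$ and $B_\gamma$ are distinct and have infinite intersection, a contradiction. \qed
\end{proof}

\begin{lemma}[Assuming MA$+\neg$CH]\label{l:sep}
Let $Y\subseteq2^\omega$ have cardinality $\aleph_1$, and let $\mathscr L$ be a family of at most $\aleph_1$ compact sets disjoint from $Y$. There is a compact set which misses $\bigcup\mathscr L$ and contains uncountably many points of $Y$.
\end{lemma}

\begin{proof}
Solovay's lemma \cite[II.2.15]{kunen} says the following. Given at most $\aleph_1$ subsets $a_y$, $b_L$ of a countable set, such that each $b_L$ stays infinite after removing finitely many of the $a_y$, some set $e$ has finite intersection with every $a_y$ and infinite intersection with every $b_L$.

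Apply it to the countable set of clopen subsets of $2^\omega$, with $a_y=\{U\colon y\in U\}$ for $y\in Y$, and $b_L=\{U\colon L\subseteq U\}$ for $L\in\mathscr L$. The hypothesis holds, since $L$ is contained in the complement of every sufficiently small clopen neighbourhood of a finite subset of $Y$. For uncountably many $y$ the finite set $e\cap a_y$ has the same value $e_0$. The complement of $\bigcup(e\setminus e_0)$ contains these $y$ and misses each $L$. \qed
\end{proof}

\begin{lemma}[Assuming MA$+\neg$CH]\label{l:compacts}
Let $X\subseteq2^\omega$ have cardinality $\aleph_1$. There are compact sets $K_\alpha\subseteq 2^\omega$, $\alpha<\omega_2$, such that each $K_\alpha\cap X$ is uncountable and, for $\beta\neq\alpha$, $K_\alpha\cap K_\beta$ is a finite subset of $X$.
\end{lemma}

\begin{proof}
There are uncountable sets $A_\alpha\subseteq X$, $\alpha<\omega_2$, with pairwise countable intersections \cite[II.1.2]{kunen}. We construct the $K_\alpha$ recursively, with the extra property $K_\alpha\cap X\subseteq A_\alpha$.

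At step $\alpha$, the sets $K_\beta\cap A_\alpha\subseteq A_\beta\cap A_\alpha$, $\beta<\alpha$, are countable and have pairwise finite intersections. By Lemma \ref{l:wage}, some uncountable $Y\subseteq A_\alpha$ meets each $K_\beta$ in a finite set. Hence $K_\beta\setminus Y$ is a union of countably many compact sets. Let $\mathscr L$ consist of these compact sets, for all $\beta<\alpha$, and of the singletons of $X\setminus Y$. Let $K_\alpha$ be given by Lemma \ref{l:sep}. Then $K_\alpha\cap X$ is an uncountable subset of $Y$, and $K_\alpha\cap K_\beta\subseteq Y\cap K_\beta$. \qed
\end{proof}

\begin{proposition}[Assuming MA$+\neg$CH]\label{p:ma}
There is a class $\CC$ of closed subsets of $\N\times2^\omega$, with $\VC(\CC\modd\omega_1)=1$, which is PAC learnable under non-atomic measures and has no core.
\end{proposition}

\begin{proof}
Take $X$ and $K_\alpha$ as above. Let $s_\alpha\subseteq\N$, $\alpha<\omega_2$, be an independent family: any finitely many of these sets generate a Boolean algebra in which all possible atoms are non-empty. Such families exist of size continuum. Put
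\[C_\alpha=s_\alpha\times K_\alpha,\qquad\CC=\{\emptyset\}\cup\{C_\alpha\colon\alpha<\omega_2\}.\]
An uncountable set lies in at most one concept, so $\VC(\CC\modd\omega_1)=1$.

Let $\mathcal L$ return the first $C_\alpha$ containing the first positive example, and $\emptyset$ if there is no such example or concept. The concepts are pairwise disjoint outside $\N\times X$. This set has cardinality $\aleph_1$, so it is null for each non-atomic $\mu$. Thus, almost surely, $\mathcal L$ returns the target $C$ if the sample meets $C$, and $\emptyset$ otherwise. The error is therefore measurable, and exceeds $\e$ with probability at most $(1-\e)^m$.

Now suppose that $H_\alpha\sd C_\alpha$ is countable for all $\alpha$. Choose $x_\alpha\in K_\alpha\cap X$ so that $\N\times\{x_\alpha\}$ misses $H_\alpha\sd C_\alpha$. Since $\abs X=\aleph_1$, a single point $x$ is chosen for infinitely many $\alpha$. For these $\alpha$, the trace of $H_\alpha$ on $\N\times\{x\}$ is $s_\alpha\times\{x\}$. But any $2^N$ independent sets shatter $N$ points: index the sets by $J\subseteq[N]$, and take as the $i$-th point one lying in exactly the sets with $i\in J$. So the sets $H_\alpha$ form a class of infinite VC dimension. \qed
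\end{proof}

\section{A class of line segments and the size of the continuum}

We begin with the two halves of Kuratowski's theorem \cite{kur}, in the form we need. Related statements about VC dimension are in \cite{BBKS,BKP}. A \emph{line} in a finite power of a set is obtained by fixing all coordinates but one, called its \emph{direction}.

\begin{lemma}\label{l:large}
Let $n\geq1$ and $\abs Y\geq\aleph_n$. Assign a countable set $D_\ell\subseteq Y^n$ to each line $\ell$ in $Y^n$. Then some $x\in Y^n$ lies outside $D_\ell$ for all $n$ lines $\ell$ through $x$.
\end{lemma}

\begin{proof}
Fix $Y_i\subseteq Y$ of cardinality $\aleph_i$, and choose $x_n,\ldots,x_1$ in this order. At step $i$, consider the lines in direction $i$ whose later coordinates are $x_{i+1},\ldots,x_n$ and whose earlier coordinates lie in $Y_1,\ldots,Y_{i-1}$ respectively. There are at most $\aleph_{i-1}$ of them. Choose $x_i\in Y_i$ different from the $i$-th coordinates of all points of their sets $D_\ell$. \qed
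\end{proof}

\begin{lemma}\label{l:small}
Let $\abs Y\leq\aleph_n$. There is a map $F$ from finite subsets of $Y$ to countable subsets of $Y$ such that each finite $u\subseteq Y$ has a subset $v$ with $\abs v\leq n$ and $u\subseteq F(v)$. Call $M\subseteq Y$ \emph{$F$-closed} if $F(v)\subseteq M$ for all finite $v\subseteq M$. The $F$-closed sets form a family of VC dimension at most $n$.
\end{lemma}

\begin{proof}
For $n=0$ let $F\equiv Y$. For $n>0$, well-order $Y$ in type $\leq\omega_n$, and let $F_y$ be a map given by the inductive hypothesis on the set of predecessors of $y$. Put $F(\emptyset)=\emptyset$ and $F(v)=\{y\}\cup F_y(v\setminus\{y\})$, where $y=\max v$. For non-empty $u$, the required $v$ consists of $y=\max u$ and at most $n-1$ points supplied by $F_y$ for $u\setminus\{y\}$. Finally, if $\abs u=n+1$, no $F$-closed set has trace $v$ on $u$. \qed
\end{proof}

\begin{proposition}\label{p:2d}
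If CH fails, then for each $d\geq1$ some class with $\VC(\CC\modd\omega_1)\leq d$ has no core of VC dimension less than $2d$.
\end{proposition}

\begin{proof}
Let $\Omega=[2d]\times[0,1]^2$. The concepts are the sets $s\times\ell$, where $s\subseteq[2d]$, and $\ell$ is a horizontal line if $\abs s\leq d$ and a vertical line if $\abs s>d$.

Suppose uncountable sets $A_1,\ldots,A_{d+1}$ are shattered. They all lie in one concept $s\times\ell$, and every concept containing one of them is built on the same line $\ell$. Choose $j_i$ so that $A_i$ meets $\{j_i\}\times\ell$. The $j_i$ are distinct and belong to $s$, so $\ell$ is vertical. But if $s'\times\ell$ contains $A_1$ and misses the other $A_i$, then $s'$ omits $d$ points, so $\ell$ is horizontal. Hence $\VC(\CC\modd\omega_1)\leq d$.

Given a core, choose a representative in it for each concept. Let $D_\ell$ be the countable set of $x\in\ell$ such that some concept $s\times\ell$ differs from its representative on $[2d]\times\{x\}$. For the point $x$ given by Lemma \ref{l:large} with $n=2$, the core shatters $[2d]\times\{x\}$. \qed
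\end{proof}

We now define $\KK$. For $N\geq1$ let $I_N$ be the set of non-empty subsets of $[N]$, and let $Q_N=[0,1]^{I_N}$. The domain is the disjoint union of the spaces $[N]\times Q_N$, and
\[\KK=\{\emptyset\}\cup\{s\times\ell\colon N\geq1,\ s\in I_N,\ \ell\text{ is a line in }Q_N\text{ in direction }s\}.\]
This class is image admissible Souslin. Call the sets $[N]\times\{x\}$, $x\in Q_N$, \emph{fibres}. Each fibre is shattered by $\KK$. On the other hand, a line determines its direction, and so
\begin{equation}\label{eq:two}
\text{two points in different fibres lie in at most one common concept.}
\end{equation}
For a line $\ell\subseteq Q_N$, let $\mu_\ell$ be the uniform measure on $[N]\times\ell$. It is non-atomic.

\begin{lemma}\label{l:Kdim}
$\VC(\KK\modd\omega_1)=1$ and $\VCtr(\KK)\leq2$.
\end{lemma}

\begin{proof}
By (\ref{eq:two}), an uncountable set lies in at most one concept, which gives the first claim. A product of three uncountable sets contains a triple whose first two points are in different fibres. Such a triple is not shattered, again by (\ref{eq:two}). \qed
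\end{proof}

\begin{proposition}\label{p:K}
The class $\KK$ has properties (1)--(3) of Theorem \ref{th:K}.
\end{proposition}

\begin{proof}
(1) Let $\HH=\{H_p\}$ have VC dimension $h$, and suppose the supremum is less than $\theta<1/2$. Fix $N$. For each $s\in I_N$, the Jankov--von Neumann theorem gives a Borel map $\ell\mapsto p(\ell)$ on the lines in direction $s$ such that $\mu_\ell(H_{p(\ell)}\sd(s\times\ell))<\theta$ for almost every $\ell$. For $x\in Q_N$, let $\tau_s(x)=\{i\colon(i,x)\in H_{p(\ell)}\}$, where $\ell$ is the line through $x$ in direction $s$. By Fubini's theorem,
\[\int_{Q_N}\abs{\tau_s(x)\sd s}\,dx\leq\theta N .\]
So for some $x$ the average of $\abs{\tau_s(x)\sd s}$ over $s\in I_N$ is at most $\theta N$. Fix $\theta'\in(\theta,1/2)$. By Markov's inequality, a fraction at least $1-\theta/\theta'$ of the sets $s$ lie within Hamming distance $\theta'N$ of a trace of $\HH$ on the fibre over $x$. Sauer's lemma and Hoeffding's bound for the size of a Hamming ball give
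\[(1-\theta/\theta')(2^N-1)\leq(N+1)^h\,2^N\exp\big(-2(1/2-\theta')^2N\big),\]
which is false for large $N$.

(2) Suppose $2^{\aleph_0}\geq\aleph_{2^N-1}$. Given a core, choose representatives. For a line $\ell\subseteq Q_N$ in direction $s$, let $D_\ell$ be the countable set of $x\in\ell$ such that $s\times\ell$ or $\emptyset$ differs from its representative on the fibre over $x$. Lemma \ref{l:large} gives a fibre of size $N$ shattered by the core. So there is no core if $2^{\aleph_0}\geq\aleph_\omega$, and if $2^{\aleph_0}=\aleph_n$, every core has VC dimension at least $\lfloor\log_2(n+1)\rfloor$.

Conversely, let $2^{\aleph_0}=\aleph_n$, and take $F$ from Lemma \ref{l:small} for $Y=[0,1]$. For a line $\ell$ in direction $s$, let $u_\ell$ be the finite set of values of its fixed coordinates. Obtain $\ell^*$ by deleting from $\ell$ the countably many points $x$ with $x_s\in\bigcup_{v\subseteq u_\ell}F(v)$. Let $\HH$ consist of $\emptyset$ and the sets $s\times\ell^*$.

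For each $x\in Q_N$ there is $J\subseteq I_N$ with $\abs J\leq n$ such that all coordinates of $x$ lie in $F(\{x_r\colon r\in J\})$. For $s\notin J$, the point $x$ has been deleted from its line in direction $s$. Thus $\HH$ has at most $n+1$ traces on each fibre. By (\ref{eq:two}), a shattered set meeting two fibres has at most two points. So $\HH$ is a core of VC dimension at most $\max\{2,\lfloor\log_2(n+1)\rfloor\}$.

(3) Let $Y$ be the Sierpi\'nski set, and suppose $\HH$ is a weak core. The closure $\overline{\HH}$ of $\HH$ in the compact space $\{0,1\}^\Omega$ has the same traces on finite sets as $\HH$. For $C\in\KK$ and non-atomic $\mu$, some sequence in $\HH$ converges to $C$ almost everywhere. A cluster point of this sequence is a member of $\overline{\HH}$ equal to $C$ almost everywhere.

For a line $\ell\subseteq Q_N$ in direction $s$, apply this to $\mu_\ell$ and to the two concepts $s\times\ell$ and $\emptyset$. The resulting members of $\overline{\HH}$ have traces $s$ and $\emptyset$ on the fibres over all points of $\ell$ outside a set $D_\ell\subseteq\ell$ of linear measure zero. Since $D_\ell\cap Y^{I_N}$ is countable, Lemma \ref{l:large} applies in $Y^{I_N}$ and gives a shattered fibre of size $N$. As $N$ is arbitrary, $\VC(\HH)=\infty$, a contradiction. \qed
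\end{proof}

\section{Cores in the Cohen models}

Let $V$ satisfy CH, let $2\leq n<\omega$, and let $G$ be generic over $V$ for the poset $\mathrm{Fn}(\omega_n,2)$ of finite partial functions. We work in $V[G]$, with $\Omega=2^\omega$. For $S\subseteq\omega_n$, $S\in V$, put $V_S=V[G\cap\mathrm{Fn}(S,2)]$. All subsets of $\omega_n$ in this section belong to $V$. We use the following standard facts \cite{kunen,jech}.
\begin{description}
\item[(F1)] Cardinals and cofinalities are preserved, and $2^{\aleph_0}=\aleph_n$. Every real lies in $V_S$ for some countable $S$. If $\abs T\leq\aleph_1$, then $V_T$ satisfies CH.
\item[(F2)] A real lying in both $V_S$ and $V_T$ lies in $V_{S\cap T}$.
\item[(F3)] A countable Borel set with a code in $V_S$ is a subset of $V_S$.
\end{description}
Here (F2) holds because $V_S$ and $V_T$ are mutually generic over $V_{S\cap T}$. For (F3), the coded set must be countable in $V_S$, because $\omega_1$ is preserved, and the $\Pi^1_1$ statement that a given sequence lists all its points is absolute.

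Our aim is to show that, for each point $x$, the Borel sets which we do not change at $x$ fall into $n$ families, each free at $x$. One family is obtained from CH in the submodels.

\begin{lemma}\label{l:trace}
Let $\abs T\leq\aleph_1$. One can assign a countable set $Z(B,T)\subseteq\Omega$ to every Borel set $B$ of $V[G]$ so that, for each $x\in\Omega\cap V_T$, the family $\{B\colon x\notin Z(B,T)\}$ is free at $x$.
\end{lemma}

\begin{proof}
For $p\in\mathrm{Fn}(\omega,2)$ and a nice $\mathrm{Fn}(\omega,2)$-name $\dot b\in V_T$ for a real, let $E(p,\dot b)$ be the set of $x\in\Omega\cap V_T$ such that $p$ forces, over $V_T$, that $\dot b$ codes a Borel set containing $x$. By CH in $V_T$, these sets can be listed as $E_\alpha$, $\alpha<\omega_1$. Let $Z_\alpha$ be the countable sets of Lemma \ref{l:free}.

Any Borel set $B$ has a code in $V_{T\cup S}$ for some countably infinite $S$ disjoint from $T$. This model has the form $V_T[g]$, with $g$ generic over $V_T$ for $\mathrm{Fn}(\omega,2)$. If $\dot b$ is a nice name for the code, then $B\cap V_T=\bigcup_{p\in g}E(p,\dot b)$, a countable union. The same applies to the complement of $B$. So there is $\alpha<\omega_1$ such that both $B\cap V_T$ and $(\Omega\setminus B)\cap V_T$ are unions of sets $E_\beta$ with $\beta\leq\alpha$. Put $Z(B,T)=Z_\alpha$.

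Let $x\in\Omega\cap V_T$ lie outside $Z(B_j,T)$ for $j=1,\ldots,r$. For each $j$ there is $\beta_j$ such that $x\in E_{\beta_j}\setminus Z_{\beta_j}$, and $E_{\beta_j}$ is contained in $B_j$ or in its complement. By Lemma \ref{l:free}, $\bigcap_jE_{\beta_j}$ is uncountable. All its points belong to the same sets $B_j$ as $x$. \qed
\end{proof}

The other families come from iterated initial segments, a device going back to Davies \cite{davies}. In $V$, fix for every $T\subseteq\omega_n$ a well-ordering of $T$ of type $\abs T$. A \emph{segment} of $T$ is an initial segment in this ordering, possibly empty or equal to $T$. Let $\mathcal T$ be the smallest family which contains $\omega_n$ and all segments of its own members. Then $\abs{\mathcal T}=\aleph_n$.

For $x\in\Omega$ put $T_n(x)=\omega_n$. For $k=n,\ldots,2$, let $T_{k-1}(x)$ be the shortest segment $T$ of $T_k(x)$ with $x\in V_T$. Then $\abs{T_k(x)}\leq\aleph_k$, by downward induction. Indeed, by (F1) and (F2), $x\in V_S$ for a countable $S\subseteq T_k(x)$, and if $T_k(x)$ has type $\omega_k$, then $S$ is bounded in it.

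Say that a countable set $S$ \emph{spans} a segment $T'$ of $T$ if no shorter segment of $T$ contains $S\cap T'$. Such a $T'$ is determined by $S\cap T'$, which is an initial segment of the countable well-ordered set $S\cap T$. So $S$ spans only countably many segments of $T$.

Apply Lemma \ref{l:small} to the disjoint union $\Omega\sqcup\mathcal T$, which has cardinality $\aleph_n$, and get a map $F$. For each Borel set $B$, fix a countable $S_B$ such that $B$ has a code in $V_{S_B}$. Closing off in $\omega$ steps, choose a countable $F$-closed set $M_B\subseteq\Omega\sqcup\mathcal T$ such that:
\begin{enumerate}
\item[(a)] $\omega_n\in M_B$;
\item[(b)] if $T\in M_B\cap\mathcal T$, then every segment of $T$ spanned by $S_B$ belongs to $M_B$;
\item[(c)] if $T\in M_B\cap\mathcal T$ and $\abs T\leq\aleph_1$, then $Z(B,T)\subseteq M_B$.
\end{enumerate}
For $x\in\Omega$ and $1\leq k\leq n$, let $\mathscr F_k(x)$ consist of the Borel sets $B$ such that $x\notin M_B$ and $k$ is the least index with $T_k(x)\in M_B$. By (a), every $B$ with $x\notin M_B$ belongs to one of these $n$ families.

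\begin{lemma}\label{l:pieces}
Each family $\mathscr F_k(x)$ is free at $x$.
\end{lemma}

\begin{proof}
If $B\in\mathscr F_1(x)$, then $x\notin Z(B,T_1(x))$ by (c). So the case $k=1$ follows from Lemma \ref{l:trace}.

Let $k\geq2$, $T=T_k(x)$, $T'=T_{k-1}(x)$, and $B_1,\ldots,B_r\in\mathscr F_k(x)$. For each $j$ we have $T\in M_{B_j}$ and $T'\notin M_{B_j}$. By (b), $S_{B_j}\cap T'$ lies in a segment of $T$ shorter than $T'$. Let $T''$ be the longest of these $r$ segments, and put $S=\bigcup_jS_{B_j}$. If $x\in V_S$, then (F2) gives
\[x\in V_{S\cap T'}\subseteq V_{T''},\]
contrary to the minimality of $T'$. Hence $x\notin V_S$. The set of points belonging to the same sets $B_j$ as $x$ is Borel, has a code in $V_S$, and contains $x$. By (F3), it is uncountable. \qed
\end{proof}

\begin{proposition}\label{p:cohen}
In $V[G]$, let $\VC(\CC\modd\omega_1)=d<\infty$. If the class $\HH=\{C\setminus M_C\colon C\in\CC\}$ shatters $N$ points, then
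\begin{equation}\label{eq:count}
2^N\leq(nN+1)^n\,\Phi_d(N).
\end{equation}
In particular, $\HH$ is a core of $\CC$.
\end{proposition}

\begin{proof}
Fix points $x_1,\ldots,x_N$. Let $W$ consist of these points and of the sets $T_k(x_i)$, $1\leq k<n$. Then $\abs W\leq nN$. Since each $M_C$ is $F$-closed, Lemma \ref{l:small} and Sauer's lemma show that $M_C\cap W$ takes at most $(nN+1)^n$ values.

Consider the concepts $C$ with one given value of $M_C\cap W$. For each $i$ there are two possibilities. Either $x_i\in M_C$ for all these concepts, and then $x_i\notin C\setminus M_C$. Or they all belong to one and the same family $\mathscr F_k(x_i)$. In the second case, Lemma \ref{l:pieces} and (\ref{eq:ultra}) give a diffuse ultrafilter $\xi_i$ such that, for all of them,
\[x_i\in C\setminus M_C\iff x_i\in C\iff C\in\xi_i .\]
Thus the trace of $C\setminus M_C$ on $\{x_1,\ldots,x_N\}$ is determined by the trace of $C$ on at most $N$ diffuse ultrafilters. By (P1), there are at most $\Phi_d(N)$ such traces. This proves (\ref{eq:count}). Its right side grows polynomially in $N$, so $\VC(\HH)<\infty$. \qed
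\end{proof}

\section{Transversal dimension and uniform convergence}

We return to ZFC. The following inequality is familiar from the theory of box norms.

\begin{lemma}\label{l:cube}
Let $E$ have measure $p$ in a product of $k$ probability spaces. Draw two independent points $x^0,x^1$ of the product, and for $w\in\{0,1\}^k$ put $x^w=(x_1^{w_1},\ldots,x_k^{w_k})$. With probability at least $p^{2^k}$, all $x^w$ belong to $E$.
\end{lemma}

\begin{proof}
Double the coordinates one at a time. At each step, the new measure is the mean square of the measures of the sections along that coordinate. By the Cauchy--Schwarz inequality, it is at least the square of the old measure. \qed
\end{proof}

The next lemma is the $k$-dimensional form of a theorem of Eggleston \cite{egg}.

\begin{lemma}\label{l:box}
Let $\mu$ be non-atomic. A measurable set $E\subseteq\Omega^k$ with $\mu^{\otimes k}(E)>0$ contains a product of $k$ uncountable Borel sets.
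\end{lemma}

\begin{proof}
We may assume that $\Omega=2^\omega$ and $E$ is compact. We construct clopen sets $U_{i,u}$, for $i\leq k$ and finite binary words $u$. We require that $U_{i,\emptyset}=\Omega$, and that $U_{i,u0},U_{i,u1}$ be disjoint subsets of $U_{i,u}$ of diameter at most $2^{-\abs u}$. We also require that, for each $j$, the following set $E_j$ have positive measure: it consists of the arrays $(x_{i,u})_{i\leq k,\,\abs u=j}$ such that $x_{i,u}\in U_{i,u}$ and all tuples $(x_{1,u_1},\ldots,x_{k,u_k})$ lie in $E$.

We have $E_0=E$. Given $E_j$, apply Lemma \ref{l:cube} to it, taking the $k$ rows of an array as the coordinates. This gives a set of positive measure of arrays of level $j+1$, with $x_{i,u0},x_{i,u1}\in U_{i,u}$ and all tuples in $E$. Almost every such array has distinct entries, so it fits one of the countably many admissible choices of the new clopen sets. For one of these choices, $E_{j+1}$ has positive measure.

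The sets $A_i=\bigcap_j\bigcup_{\abs u=j}U_{i,u}$ are Cantor sets. Every point of their product is a limit of points of $E$, and so lies in $E$. \qed
\end{proof}

For the rest of the section, $\CC$ is image admissible Souslin, $d=\VC(\CC\modd\omega_1)$ and $t=\VCtr(\CC)$. The key point is that two concepts which are sufficiently close in measure disagree on at most $10t$ sample points, whatever the size of the sample.

\begin{proposition}\label{p:upper}
Let $t<\infty$, let $\mu$ be non-atomic, and let $\CC'\subseteq\CC$ be countable and dense for the pseudometric $\mu(A\sd B)$. Then, almost surely,
\[\Delta_m(\CC)\leq\Delta_m(\CC')+10t/m .\]
\end{proposition}

\begin{proof}
Put $k=10t+1$ and $\mathscr D=\{C\sd C'\colon C,C'\in\CC\}$. The set of $(t+1)$-tuples shattered by $\CC$ is analytic, and by Lemma \ref{l:box} it is null. So on almost every $k$-tuple $\CC$ has at most $\Phi_t(k)$ traces, and $\mathscr D$ has at most $\Phi_t(k)^2$. Now $\Phi_t(k)^2<2^k$. This is clear for $t=0$, and otherwise follows from $(eu)^2<2^u$ for $u=k/t\geq10$. Hence almost no $k$-tuple is shattered by $\mathscr D$.

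For $\eta>0$, let $E_\eta$ be the analytic set of $k$-tuples whose entries all lie in a single $D\in\mathscr D$ with $\mu(D)<\eta$. Let $p$ be its measure. We claim that
\begin{equation}\label{eq:eta}
p^{2^k}\leq k2^k\eta .
\end{equation}
Choose a Borel set $E\subseteq E_\eta$ of measure $p$ and, for $x\in E$, a witness $D_x$ whose parameters are Borel functions of $x$. Draw $x^0,x^1$ as in Lemma \ref{l:cube}. The point $x_i^{1-w_i}$ is independent of $x^w$. So the event that $x^w\in E$ and $x_i^{1-w_i}\in D_{x^w}$ has probability at most $\eta$. With probability at least $p^{2^k}-k2^k\eta$, all $x^w$ lie in $E$ and none of these $k2^k$ events occurs. In that case $x_i^0\in D_{x^w}$ exactly when $w_i=0$, so $\mathscr D$ shatters $x^0$. This has probability zero, and (\ref{eq:eta}) follows.

Consequently, the sets $E_\eta$ decrease to a null set as $\eta\downarrow0$. So for almost every sample of size $m$ there is $\eta_0>0$ such that each $D\in\mathscr D$ with $\mu(D)<\eta_0$ contains at most $10t$ sample points. Given $C\in\CC$ and $0<\eta<\eta_0$, choose $C'\in\CC'$ with $\mu(C\sd C')<\eta$. Then
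\[\abs{\mu_m(C)-\mu(C)}\leq\abs{\mu_m(C')-\mu(C')}+10t/m+\eta .\]
It remains to let $\eta\to0$ and take the supremum over $C$. \qed
\end{proof}

\begin{proposition}\label{p:lower}
For all $m$,
\begin{equation}\label{eq:lowt}
2R_m(\CC)+m^{-1/2}\geq\tfrac14\min\{1,t/m\}.
\end{equation}
If $d\geq2$, then also
\begin{equation}\label{eq:lowd}
R_m(\CC)\geq\tfrac18\min\{1,\sqrt{d/m}\}.
\end{equation}
\end{proposition}

\begin{proof}
In both parts we use disjoint uncountable Borel sets $A_1,\ldots,A_r$ and a non-atomic $\mu$ giving each of them mass $1/r$.

For (\ref{eq:lowt}), we may assume $t\geq1$. Let $r=\min\{t,m\}$, and let the $A_i$ witness $\VCtr(\CC)\geq r$. They are disjoint, because a shattered tuple has distinct entries. Let $\rho$ be the number of sets $A_i$ met by the sample $x_1,\ldots,x_m$. Then $\E\rho=r(1-(1-1/r)^m)\geq r/2$. Select one sample point in each of these $\rho$ sets. The selected points are shattered. Given independent uniform signs $\varepsilon_1,\ldots,\varepsilon_m$, choose a concept, looking only at the signs of the selected points, which contains exactly those selected points whose sign is positive. The other terms have mean zero, so
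\[\E\sup_{C\in\CC}\frac1m\sum_i\varepsilon_i1_C(x_i)\geq\frac{\E\rho}{2m}\geq\frac r{4m}.\]
Replacing $1_C(x_i)$ by $1_C(x_i)-\mu(C)$ changes the left side by at most $\E\abs{\frac1m\sum_i\varepsilon_i}\leq m^{-1/2}$. After this replacement, it is at most $2\,\E\Delta_m(\CC)$ by the desymmetrization inequality \cite[Lemma 2.3.6]{vdVW}.

For (\ref{eq:lowd}), let $r=\min\{d,2m\}\geq2$, and let the $A_i$ witness $\VC(\CC\modd\omega_1)\geq r$. Then $\Delta_m(\CC)\geq\frac12\sum_i\abs{\mu_m(A_i)-1/r}$. The centred binomial variable $Z=m(\mu_m(A_i)-1/r)$ has variance $\sigma^2\geq m/(2r)\geq1/4$, and $\E Z^4\leq3\sigma^4+\sigma^2\leq7\sigma^4$. By H\"older's inequality, $\E\abs Z\geq\sigma^3/(\E Z^4)^{1/2}\geq\sigma/\sqrt7$. Therefore
\[\E\Delta_m(\CC)\geq\frac r{2m}\sqrt{\frac m{14r}}\geq\frac18\sqrt{\frac rm},\]
as required. \qed
\end{proof}

\section{The proofs of the main theorems}

\emph{Theorem \ref{th:ugc}.} Let $t<\infty$, so that $d<\infty$ too. For a non-atomic $\mu$, choose $\CC'$ as in Proposition \ref{p:upper}, which is possible since $L^1(\mu)$ is separable. By (P3), $\CC'$ has VC dimension at most $d$ on a set of full measure. The classical bound for countable VC classes \cite[Theorems 2.6.4 and 2.14.1]{vdVW} gives $\E\Delta_m(\CC')\leq K\sqrt{(d+1)/m}$. This yields the upper estimate, and with it the uniform Glivenko--Cantelli property. If $t=\infty$, then (\ref{eq:lowt}) gives $\liminf_m R_m(\CC)\geq1/8$.

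Finally, let $d\geq2$. By (\ref{eq:lowd}), $m^{-1/2}\leq8R_m(\CC)$, so (\ref{eq:lowt}) gives $40R_m(\CC)\geq\min\{1,t/m\}$. Adding $8R_m(\CC)\geq\min\{1,\sqrt{d/m}\}$, we get the lower estimate. \qed

\medskip\noindent
\emph{Theorem \ref{th:K}.} By Lemma \ref{l:Kdim} and Theorem \ref{th:ugc}, $\KK$ has the stated dimension and is uniform Glivenko--Cantelli with regard to non-atomic measures. Properties (1)--(3) are Proposition \ref{p:K}.

A point of $[N]\times Q_N$ lies in finitely many concepts, which we order by a fixed ordering of $I_N$. Let $\mathcal L$ return the first concept through the first positive example that is consistent with the sample, and $\emptyset$ if there is none. This rule is Borel and consistent. For a target $C_0$, its error is at most $\Delta_m(\{C\sd C_0\colon C\in\KK\})$. The latter class shatters the same tuples as $\KK$, so its transversal dimension is at most $2$. By Theorem \ref{th:ugc}, the expected error is at most $K\sqrt{3/m}+20/m$, for all $C_0$ and all non-atomic $\mu$. \qed

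\medskip\noindent
\emph{Theorem \ref{th:main}.}

\noindent(1): this is Proposition \ref{p:ch} under CH.

\noindent(2): this is Proposition \ref{p:2d}.

\noindent(3): this is Proposition \ref{p:ma}.

\noindent(4): take the class $\KK$ of Theorem \ref{th:K}.

\noindent(5): let $N$ be the VC dimension of the core in Proposition \ref{p:cohen}. By (\ref{eq:count}), it is bounded in terms of $n$ and $d$. If $N>2d$, Hoeffding's inequality gives $\Phi_d(N)\leq2^N\exp(-(N-2d)^2/(2N))$, and so
\[(N-2d)^2\leq2nN\ln(nN+1).\]
For fixed $n$ this implies first $N=O(d)$, and then $N\leq2d+O(\sqrt{d\log d})$.

By (P2), the core conjecture holds in the situations (1) and (5). It fails in (3) and (4). Since both CH and MA$+\neg$CH are consistent with ZFC, the conjecture is independent. \qed

\section{Conclusion}

Learning under non-atomic measures does not reduce to classical VC theory by a change of hypothesis class. The class $\KK$ is learned by a very simple rule, yet no image admissible Souslin class of finite VC dimension approximates it, and the existence of an arbitrary such class depends on the axioms of set theory. Uniform convergence, in contrast, has a combinatorial description in ZFC, with a rate that is sharp up to constants.

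The class of Proposition \ref{p:ma} is built by transfinite recursion, whereas $\KK$ does have a core when $2^{\aleph_0}=\aleph_2$. Does MA$+\neg$CH imply that some learnable image admissible Souslin class has no core?

The special feature of Cohen forcing that we used is that the poset adding one real is countable, which gave Lemma \ref{l:trace}. We do not know whether the core conjecture holds after adding $\aleph_2$ random reals to a model of CH.

Finally, consider the asymptotic ratio, in the worst case, of the least VC dimension of a core to the VC dimension modulo countable sets. By Theorem \ref{th:main}, it can be $1$, $2$ or $\infty$, and it cannot lie strictly between $1$ and $2$. Is any other value consistent with ZFC?

\end{document}
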